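\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\defn}{\triangleq}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sd}{sd}

\title{Near-Bayes-optimal memoryless policies through winsorised backups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When a Bayesian agent can learn little about its environment, a memoryless policy should be almost as good as the Bayes-optimal one. Dimitrakakis (2011) showed that multi-MDP backwards induction loses at most $\epsilon(1-\gamma)^{-2}$ if every posterior is within $\epsilon$ of the prior in $L_1$. We show that this rate is tight for that algorithm, and that a different backup of the same cost loses only $\CO(\epsilon(1-\gamma)^{-1})$. The distance need only be small in expectation, and it can be replaced by the \emph{squared} Hellinger distance. The loss is therefore linear in the information gained, where the earlier bound gives a square root. The new rate is optimal among memoryless policies. For general beliefs, a sampling version needs a number of MDPs per stage that is nearly linear, rather than cubic, in the inverse accuracy.
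\end{abstract}

\section{Setting}

An agent acts at stages $k=0,\dots,T$ in a Markov decision process (MDP) $\mu$ with finite state and action sets $\CS$ and $\CA$, starting from a fixed state $s_0$. After taking action $a_k$ in state $s_k$, it observes $y_k=(r_k,s_{k+1})$. The last state $s_{T+1}$ plays no role and is taken to be a fixed dummy state. Rewards lie in $[0,1]$; for rewards in $[0,r_{\max}]$, all loss bounds scale by $r_{\max}$. The utility is $U\defn\sum_{k=0}^T\gamma^kr_k$, with $\gamma\in(0,1]$. We write
\[
 W_k\defn\sum_{j=k}^T\gamma^j,\qquad W_{T+1}\defn0,\qquad H\defn W_0\le\min\{T+1,(1-\gamma)^{-1}\}.
\]
A policy $\pi$ selects actions, possibly at random, as a function of the history. It is \emph{memoryless} if it uses only the stage and the current state.

The MDP belongs to a measurable set $\CM$. Given $s_k=s$ and $a_k=a$, the observation has a density $p^{s,a}_{\mu,k}(y)$, jointly measurable in $(\mu,y)$, with respect to a $\sigma$-finite measure $\lambda$ that may depend on $(k,s,a)$ but not on $\mu$. This is automatic if there are countably many MDPs or finitely many reward values.

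\subsection{Bayes-optimal policies and belief drift}

Let the belief $\xi$ be a probability measure on $\CM$. We write $\E_{\xi,\pi}$ for expectation when $\mu\sim\xi$ is drawn once and $\pi$ is then run in $\mu$. The value of $\pi$ is $V^\pi_\xi\defn\E_{\xi,\pi}U$, the Bayes-optimal value is $V^*_\xi\defn\sup_\pi V^\pi_\xi$, and their difference is the \emph{loss} of $\pi$.

Let $\xi_k$ be the posterior after $k$ observations, so that $\xi_0=\xi$. For $\xi'\ll\xi$, the squared Hellinger distance is
\[
 h^2(\xi',\xi)\defn\int\Big(1-\sqrt{\mathrm{d}\xi'/\mathrm{d}\xi}\Big)^2\dd\xi .
\]
It satisfies the standard inequalities
\begin{equation}\label{eq:divergences}
 \tfrac14\|\xi'-\xi\|_1^2\le h^2(\xi',\xi)\le\min\big\{\|\xi'-\xi\|_1,\ \mathrm{KL}(\xi'\|\xi),\ \chi^2(\xi'\|\xi)\big\}.
\end{equation}

\begin{definition}[Drift]
The drift of a policy $\pi$ is
\[
 D(\pi)\defn\sum_{k=0}^T\gamma^k\,\E_{\xi,\pi}\,h^2(\xi_{k+1},\xi).
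\]
\end{definition}

\subsection{Related work and main contribution}

Our starting point is the multi-MDP backwards induction (MMBI) algorithm of Dimitrakakis~\cite{dim}. It keeps one value function per MDP, and at each stage and state selects the action with the best $\xi$-average value. Theorem~1 of~\cite{dim} bounds its loss by $\epsilon(1-\gamma)^{-2}$, provided that all posteriors satisfy $\|\xi_k-\xi\|_1\le\epsilon$.

The same recursion was later studied as weight-select-update by Steimle et al.~\cite{steimle}, who also proved that finding the best memoryless policy is NP-hard. Su and Petrik~\cite{su} refine it by coordinate ascent, which guarantees monotone improvement to a local optimum. Bounds based on approximate information states~\cite{ais,bozkurt} add up one-step prediction errors, weighted by the variation of the value function. With errors of size $\epsilon$, this again gives order $\epsilon H^2$. Arumugam and Singh~\cite{arumugam} study a different regime, in which uncertainty is resolved after a bounded time. For Dirichlet beliefs with counts $N$, Kolter and Ng~\cite{kolter} showed that an exploration bonus of order $1/N$, rather than $1/\sqrt N$, suffices to compete with the Bayes-optimal policy. This is the closest precedent we know for the second-order behaviour obtained here for arbitrary beliefs.

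We give a backwards induction procedure, with no parameters to tune, whose deterministic memoryless policy $\hat\pi$ satisfies
\begin{equation}\label{eq:main}
 V^\pi_\xi-V^{\hat\pi}_\xi\le63\,\big(D(\pi)+D(\hat\pi)\big)
 \qquad\text{for every belief $\xi$ and policy $\pi$.}
\end{equation}
This improves Theorem~1 of~\cite{dim} in three ways.
\begin{enumerate}
\item Under the same hypothesis, the loss is $\CO(\epsilon H)$, which saves a factor of the effective horizon.
\item The posterior need only be close to the prior on average. Rare and highly informative observations are allowed.
\item Closeness is measured by $h^2$, which can be quadratically smaller than the $L_1$ distance. If at most $I$ nats can be learnt, the loss is $\CO(IH)$, while the earlier rate combined with Pinsker's inequality is of order $\sqrt I H^2$.
\end{enumerate}
A new algorithm is necessary, because both MMBI and the optimal policy of the expected MDP can lose order $\epsilon H^2$. Moreover, no memoryless policy improves on our rate in general (Sec.~\ref{sec:lower}).

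Several ingredients are borrowed. Clipping an average is a classical device in robust statistics~\cite{huber}, and taking the thresholds from the quantiles of a separate sample follows~\cite{lugosi}. Posteriors built from the square root of the likelihood appear in~\cite{walker}. Summing value variances along a trajectory is the total variance technique of~\cite{azar}, which was combined with Hellinger distances in~\cite{wang}. Summation by parts against a running maximum is standard in martingale theory~\cite{garsia}. The contribution here is the backup itself, and the proof that it is accurate for all nearby posteriors at once.

\section{WBI: Winsorised Backwards Induction}

An average over the prior lets a set of MDPs of mass $\epsilon$ distort every decision by $\epsilon H$, even after the observations have ruled those MDPs out. We limit their influence to the \emph{variance} of the one-step target, because these variances have a bounded sum along a trajectory.

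Values are normalised to $[0,1]$. Given $V_{k+1}:\CS\to[0,1]$, the target is
\begin{equation}\label{eq:target}
 Z_k(r,s')\defn\frac{\gamma^kr+W_{k+1}V_{k+1}(s')}{W_k}\in[0,1].
\end{equation}
For fixed $(k,s,a)$, let $\theta_\mu$ and $\sigma^2_\mu$ be the mean and variance of $Z_k$ under $p^{s,a}_{\mu,k}$. Write $\med_\xi X\defn\min\{m:\xi(X\le m)\ge1/2\}$, and let $\clip(x;l,l')$ be the point of $[l,l']$ nearest to $x$. The backup is
\begin{equation}\label{eq:backup}
 m^\pm\defn\med_\xi(\theta_\mu\pm\sigma_\mu^2),\qquad
 Q_k(s,a)\defn\int\clip(\theta_\mu;m^-,m^+)\dd\xi(\mu).
\end{equation}
Since $\sigma_\mu^2\le\theta_\mu(1-\theta_\mu)$, we have $0\le m^-\le m^+\le1$, and so $Q_k\in[0,1]$.

\begin{algorithm}
\begin{algorithmic}[1]
\Procedure{WBI}{$\CM,\xi,\gamma,T$}
\State $V_{T+1}\gets0$.
\For{$k=T,\dots,0$}
\State Compute $Q_k(s,a)$ from \eqref{eq:target} and \eqref{eq:backup}, for all $s,a$.
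\State Choose $\hat\pi_k(s)\in\arg\max_aQ_k(s,a)$ and set $V_k(s)\gets\max_aQ_k(s,a)$, for all $s$.
\EndFor
\State \Return the policy $\hat\pi$ and the estimate $\hat V\defn HV_0(s_0)$.
\EndProcedure
\end{algorithmic}
\caption{WBI: Winsorised Backwards Induction}
\label{alg:wbi}
\end{algorithm}

We first analyse a single backup. Fix $(k,s,a)$, and write $Z=Z_k$, $f_\mu=(p^{s,a}_{\mu,k})^{1/2}$, and $\|\cdot\|$ for the norm of $L_2(\lambda)$. Let
\[
 g(u)\defn\frac{(1-u)^2}{\max\{1,u\}}.
\]
With any belief $\xi'\ll\xi$ we associate
\begin{equation}\label{eq:belief-quantities}
 u\defn\sqrt{\frac{\mathrm{d}\xi'}{\mathrm{d}\xi}},\qquad
 F\defn\Big(\int u\dd\xi\Big)^2,\qquad
 \mathrm{d}\rho\defn\frac{u\dd\xi}{\sqrt F},\qquad
 d\defn\int g(u)\dd\xi .
\end{equation}
Thus $\rho$ is the normalised geometric mean of $\xi$ and $\xi'$. Note that $0<F\le1$ and $h^2(\xi',\xi)=2-2\sqrt F$. Both $1-F$ and $d$ are at most $h^2(\xi',\xi)$. We also set
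\begin{equation}\label{eq:step-quantities}
\begin{aligned}
 f&\defn\int f_\mu\dd\rho(\mu),&\qquad
 \iota&\defn1-\|f\|^2=\int\|f_\mu-f\|^2\dd\rho(\mu),\\
 z&\defn\|f\|^{-2}\int f^2Z\dd\lambda,&
 v&\defn\int f^2(Z-z)^2\dd\lambda .
\end{aligned}
\end{equation}
The sub-probability density $f^2$ serves as a prediction of the next observation. Its missing mass $\iota$ measures how informative that observation is.

\begin{definition}[Accurate backup]
Let $A,B,\beta\ge0$. A number $q$ is $(A,B,\beta)$-accurate if
\[
 |q-z|\le A\iota+(Bd+\beta)v
\]
for every $\xi'\ll\xi$ with $h^2(\xi',\xi)\le1/16$.
\end{definition}

To allow for sampling later on, call $m$ a \emph{near-median} of $X$ if $\xi(X\le m)$ and $\xi(X\ge m)$ are both at least $7/15$.

\begin{lemma}\label{lem:local}
Let $m^-\le m^+$ be near-medians of $\theta_\mu-\sigma_\mu^2$ and $\theta_\mu+\sigma_\mu^2$ respectively, and let $Y_\mu=\clip(\theta_\mu;m^-,m^+)$. Then $\int Y\dd\xi$ is $(26,2,0)$-accurate. In addition, for every $\xi'\ll\xi$ with $h^2(\xi',\xi)\le1/16$,
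\begin{equation}\label{eq:spread}
 m^+-m^-\le4v+36\iota,\qquad \sd_\xi(Y)\le18\iota+2\sqrt{v(4\iota+vd)},
\end{equation}
where $\sd_\xi$ is the standard deviation under $\xi$.
\end{lemma}

\begin{proof}
Fix such a $\xi'$, and put $e_\mu=\|f_\mu-f\|$, $\sigma=\sqrt v$ and $x_\mu=\theta_\mu-z$.

\emph{Linearisation.} Since $\int f^2(Z-z)\dd\lambda=0$,
\[
 x_\mu=X_\mu+\int(f_\mu-f)^2(Z-z)\dd\lambda,\qquad
 X_\mu\defn2\int(f_\mu-f)f(Z-z)\dd\lambda .
\]
The definition of $f$, the Cauchy--Schwarz inequality and $|Z-z|\le1$ give
\begin{equation}\label{eq:linear}
 \int X\dd\rho=0,\qquad|X_\mu|\le2\sigma e_\mu,\qquad|x_\mu-X_\mu|\le e_\mu^2 .
\end{equation}
Also $\sigma_\mu=\min_{c\in[0,1]}\|f_\mu(Z-c)\|$ and $\sigma=\min_{c\in[0,1]}\|f(Z-c)\|$, so $|\sigma_\mu-\sigma|\le e_\mu$. It follows that, for either sign,
\begin{equation}\label{eq:window}
 v/3-6e_\mu^2\ \le\ \sigma_\mu^2\pm x_\mu\ \le\ 2v+6e_\mu^2 .
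\end{equation}
Indeed, the middle term is at most $v+4\sigma e_\mu+2e_\mu^2$, and $4\sigma e_\mu\le v+4e_\mu^2$. If $e_\mu\le\sigma$, it is at least $v-4\sigma e_\mu$, and $4\sigma e_\mu\le2v/3+6e_\mu^2$. If $e_\mu>\sigma$, it is at least $-3e_\mu^2\ge v/3-6e_\mu^2$.

\emph{Location of the thresholds.} Let $G=\{\mu:e_\mu^2\le3\iota\}$. Markov's inequality gives $\rho(G)\ge2/3$. As $\sqrt F\ge31/32$, we have $\chi^2(\rho\|\xi)=1/F-1<(8/31)^2$. Hence
\[
 \xi(G)\ge\rho(G)-\tfrac12\sqrt{\chi^2(\rho\|\xi)}>\tfrac23-\tfrac4{31}>\tfrac8{15}.
\]
So $G$ meets every set of $\xi$-measure at least $7/15$. By \eqref{eq:window}, both $m^+-z$ and $z-m^-$ therefore lie in $[v/3-18\iota,\,2v+18\iota]$. This proves the first part of \eqref{eq:spread}. Choose $b^+,b^-\in[v/3,2v]$ within $18\iota$ of these two numbers respectively, and put $\psi_\mu=\clip(x_\mu;-b^-,b^+)$. Then
\begin{equation}\label{eq:replace}
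 |Y_\mu-z-\psi_\mu|\le18\iota\qquad\text{for all }\mu .
\end{equation}
If $v=0$, then $\psi=0$ and the remaining claims follow. Assume from now on that $v>0$.

\emph{The average under $\rho$.} Clipping is $1$-Lipschitz, and $(t-c)_+\le t^2/(4c)$ for $c>0$. So by \eqref{eq:linear},
\[
 |\psi_\mu-X_\mu|\le e_\mu^2+(|X_\mu|-v/3)_+\le e_\mu^2+\frac{3X_\mu^2}{4v}\le4e_\mu^2,
\]
and consequently $|\int\psi\dd\rho|\le4\iota$.

\emph{Change of measure.} We have $\psi_\mu^2\le8ve_\mu^2$. For $e_\mu\le3\sigma/4$ this follows from $|\psi_\mu|\le|x_\mu|\le11\sigma e_\mu/4$, and otherwise from $|\psi_\mu|\le2v\le8\sigma e_\mu/3$. Next,
\[
 |1-u|\,t\le g(u)+ut^2\qquad\text{for }u\ge0,\ t\in[0,1].
\]
For $u\ge1$ this follows from the arithmetic--geometric mean inequality. For $u=1-w<1$ it reads $w(t-w)\le(1-w)t^2$. That is trivial if $t\le w$, and otherwise follows from $w\le t$ and $t-w\le(1-w)t$. Taking $t=|\psi_\mu|/(2v)$, and using $\int ue^2\dd\xi=\sqrt F\iota\le\iota$, we obtain
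\begin{equation}\label{eq:change}
 \int|1-u|\,|\psi|\dd\xi\le2vd+\frac1{2v}\int u\psi^2\dd\xi\le2vd+4\iota .
\end{equation}
Now $\int\psi\dd\xi=\sqrt F\int\psi\dd\rho+\int(1-u)\psi\dd\xi$, so $|\int\psi\dd\xi|\le8\iota+2vd$. With \eqref{eq:replace}, this is the claimed accuracy. Finally,
\[
 \int\psi^2\dd\xi\le\int u\psi^2\dd\xi+2v\int|1-u|\,|\psi|\dd\xi\le4v(4\iota+vd),
\]
and \eqref{eq:replace} gives the second part of \eqref{eq:spread}. \qed
\end{proof}

We now follow these quantities along a trajectory. Fix $\pi$, and let $\E$ and $\Prob$ refer to the law of the history under $(\xi,\pi)$. Let $\CF_k$ be generated by the history up to and including $s_k$ and, if $k\le T$, $a_k$. A subscript $k$ on a quantity from \eqref{eq:belief-quantities} or \eqref{eq:step-quantities} means that it is evaluated at $\xi'=\xi_k$ and $(k,s_k,a_k)$. We abbreviate $h^2(\xi_k,\xi)$ to $h_k^2$. Given $\CF_k$, the observation $y_k$ has density $\bar p_k=\int p^{s_k,a_k}_{\mu,k}\dd\xi_k(\mu)$, and Bayes' rule reads
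\begin{equation}\label{eq:bayes}
 u_{k+1}(\mu)^2=u_k(\mu)^2\,p^{s_k,a_k}_{\mu,k}(y_k)/\bar p_k(y_k).
\end{equation}

\begin{lemma}\label{lem:maximal}
The process $h_k^2$ is a submartingale, and $\E\max_{j\le k}d_j\le4\,\E h_k^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:bayes}, $u_k(\mu)^2$ is a supermartingale started at $1$ for every fixed $\mu$. Since $\int\E u_k(\mu)^2\dd\xi(\mu)=1$, it is a martingale for $\xi$-almost every $\mu$. By Jensen's inequality $u_k(\mu)$ is a supermartingale, so $h_k^2=2-2\int u_k\dd\xi$ is a submartingale.

Fix a $\mu$ for which $u_k^2$ is a martingale. Since $x\mapsto(1-\sqrt x)_+$ is convex, Doob's $L_2$ inequality gives
\[
 \E\max_{j\le k}(1-u_j)_+^2\le4\,\E(1-u_k)_+^2 .
\]
Let $M=\max_{j\le k}u_j\ge1$ and $w=(u_k-1)_+$. For $t\ge1$, Doob's maximal inequality gives $(t^2-1)\Prob(M\ge t)\le\E[(u_k^2-1)\ind{M\ge t}]$. Integrating against $t^{-2}\dd t$ on $[1,\infty)$,
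\begin{align*}
 \E g(M)&\le\E\Big[(w^2+2w)\frac{M-1}M\Big]\\
 &\le\E\Big[w^2\frac{M-1}M+\frac{2w^2}M+\frac{g(M)}2\Big]\le2\,\E w^2+\tfrac12\E g(M).
\end{align*}
As $\E g(M)\le\E M<\infty$, we get $\E g(M)\le4\,\E w^2$. The function $g$ increases on $[1,\infty)$, so adding the two bounds yields $\E\max_{j\le k}g(u_j)\le4\,\E(1-u_k)^2$. It remains to integrate over $\mu$. \qed
\end{proof}

The next lemma shows that the errors of accurate backups do not accumulate with the horizon.

\begin{lemma}\label{lem:global}
Suppose Alg.~\ref{alg:wbi} is run with any $(A,B,\beta)$-accurate values $Q_k(s,a)\in[0,1]$ in place of \eqref{eq:backup}, where $\kappa\defn2\beta+B/8<1$. Let
\[
 \mathcal E(\pi)\defn17D(\pi)+\frac{(A+4B)D(\pi)+\beta H}{1-\kappa}.
\]
Then $V^\pi_\xi\le\hat V+\mathcal E(\pi)$ for every $\pi$, and $|V^{\hat\pi}_\xi-\hat V|\le\mathcal E(\hat\pi)$.
\end{lemma}

\begin{proof}
Fix $\pi$ and write $D=D(\pi)$. All sums run over $k=0,\dots,T$. We repeatedly use the identity
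\begin{equation}\label{eq:parts}
 \sum W_k(x_k-x_{k-1})=\sum\gamma^kx_k\qquad\text{when }x_{-1}=0 .
\end{equation}

\emph{A discounted change of measure.} By \eqref{eq:bayes}, $F_{k+1}=F_kf_k(y_k)^2/\bar p_k(y_k)$. Also $f_k$ vanishes wherever $\bar p_k$ does. Hence, for bounded $\varphi$,
\begin{equation}\label{eq:kernel}
 \E[F_{k+1}\varphi(y_k)\mid\CF_k]=F_k\int f_k^2\varphi\dd\lambda .
\end{equation}
Taking $\varphi=1$ gives $\E F_k\iota_k=\E(F_k-F_{k+1})$. Let $\tau$ be the first $k$ with $h_k^2>1/16$, or $\infty$ if there is none. By Lemma~\ref{lem:maximal} and Doob's inequality, $\Prob(\tau\le k)\le16\,\E h_{k+1}^2$. So \eqref{eq:parts} gives
\begin{align}
 \sum W_k\E F_k\iota_k&=\sum\gamma^k\E(1-F_{k+1})\le D,\label{eq:info}\\
 \sum W_k\Prob(\tau=k)&=\sum\gamma^k\Prob(\tau\le k)\le16D.\label{eq:stop}
\end{align}
Define the weights $J_k=F_k\ind{k<\tau}$ and $J'_{k+1}=F_{k+1}\ind{k<\tau}$. They satisfy $J_0=1$ and $0\le J'_{k+1}-J_{k+1}\le\ind{\tau=k+1}$. Put
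\[
 \Delta_k=Q_k(s_k,a_k)-z_k,\qquad\Sigma=\sum W_k\E J_k|\Delta_k|<\infty.
\]

\emph{Comparison of values.} By \eqref{eq:target} and \eqref{eq:kernel},
\[
 W_k\E[J_k(1-\iota_k)z_k]=\E\big[J'_{k+1}\big(\gamma^kr_k+W_{k+1}V_{k+1}(s_{k+1})\big)\big].
\]
Let $\Gamma_k=V_k(s_k)-Q_k(s_k,a_k)$, which is non-negative, and zero if $\pi=\hat\pi$. We have $V_k(s_k)=\Gamma_k+\Delta_k+\iota_kz_k+(1-\iota_k)z_k$. Multiplying by $W_kJ_k$, taking expectations and telescoping,
\[
 \hat V=V^\pi_\xi+\sum W_k\E J_k(\Gamma_k+\Delta_k)+R_1-R_2,
\]
where
\begin{align*}
 R_1&=\sum W_k\E J_k\iota_kz_k+\sum W_{k+1}\E\big[(J'_{k+1}-J_{k+1})V_{k+1}(s_{k+1})\big],\\
 R_2&=\sum\gamma^k\E\big[(1-J'_{k+1})r_k\big].
\end{align*}
Note that $1-J'_{k+1}\le1-F_{k+1}+\ind{\tau\le k}$. By \eqref{eq:info} and \eqref{eq:stop}, both $R_1$ and $R_2$ lie in $[0,17D]$. Therefore
\begin{equation}\label{eq:compare}
 \Big|\hat V-V^\pi_\xi-\sum W_k\E J_k\Gamma_k\Big|\le17D+\Sigma .
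\end{equation}

\emph{Bounding $\Sigma$.} The function $\phi(x)=2x-x^2$ maps $[0,1]$ to itself, and is increasing, concave and $2$-Lipschitz there. Expanding it around $z_k$ gives
\[
 v_k=(1-\iota_k)\phi(z_k)-\int f_k^2\phi(Z_k)\dd\lambda .
\]
We have $\phi(z_k)\le\phi(V_k(s_k))+2|\Delta_k|$. By concavity, $W_k\phi(Z_k(r,s'))\ge W_{k+1}\phi(V_{k+1}(s'))$. Setting $\Phi_k=W_kJ_k\phi(V_k(s_k))\in[0,W_k]$ and using \eqref{eq:kernel}, we find
\begin{equation}\label{eq:variance}
 W_kJ_kv_k\le\Phi_k-\E[\Phi_{k+1}\mid\CF_k]+2W_kJ_k|\Delta_k| .
\end{equation}
Let $c_k=\beta+B\max_{j\le k}d_j$ and $c_{-1}=0$. This sequence is adapted, bounded and non-decreasing. Since $\Phi_{T+1}=0$, summation by parts, \eqref{eq:parts} and Lemma~\ref{lem:maximal} give
\[
 \sum\E c_k(\Phi_k-\Phi_{k+1})=\sum\E(c_k-c_{k-1})\Phi_k\le\sum\gamma^k\E c_k\le\beta H+4BD .
\]
On $\{k<\tau\}$ we have $2c_k\le\kappa$, and accuracy gives $|\Delta_k|\le A\iota_k+c_kv_k$. Using \eqref{eq:info}, and then \eqref{eq:variance} multiplied by $c_k$,
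\[
 \Sigma\le AD+\sum W_k\E J_kc_kv_k\le(A+4B)D+\beta H+\kappa\Sigma .
\]
Solving for $\Sigma$ and substituting in \eqref{eq:compare} proves both claims. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every belief $\xi$, the output of WBI satisfies
\[
 |V^{\hat\pi}_\xi-\hat V|\le63D(\hat\pi),\qquad
 V^\pi_\xi\le\hat V+63D(\pi)\quad\text{for every policy }\pi .
\]
In particular, \eqref{eq:main} holds. If $\E_{\xi,\pi}h^2(\xi_k,\xi)\le\eta$ for all $\pi$ and $k$, then $|V^*_\xi-\hat V|\le63\eta H$, and the loss of $\hat\pi$ is at most $126\eta H$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, we may apply Lemma~\ref{lem:global} with $(A,B,\beta)=(26,2,0)$. Then $\kappa=1/4$, and $17+34\cdot4/3<63$. For the last statement, note that $D(\pi)\le\eta H$. \qed
\end{proof}

In the formal model of~\cite{dim}, policies and posteriors are conditioned on states and actions only. Part (iii) below covers that convention.

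\begin{corollary}\label{cor:main}
Each of the following hypotheses is understood to hold for all $\pi$ and $k$.
\begin{enumerate}
\item[(i)] If $\E_{\xi,\pi}\|\xi_k-\xi\|_1\le\epsilon$, then WBI loses at most $126\epsilon H$.
\item[(ii)] If the mutual information between $\mu$ and the history is at most $I$, then WBI loses at most $126IH$. If $|\mathrm{d}\xi_k/\mathrm{d}\xi-1|\le\epsilon$, it loses at most $126\epsilon^2H$.
\item[(iii)] Suppose that rewards are hidden from policies and posteriors, and that $\E_{\xi,\pi}\|\xi_k-\xi\|_1\le\epsilon$ for $k\le T$. Then WBI, run with every reward replaced by its prior mean, loses at most $127\epsilon H$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:divergences}, since the mutual information equals $\E_{\xi,\pi}\mathrm{KL}(\xi_k\|\xi)$. In (iii), the modified rewards are a known function of $(k,s,a)$. The modified problem thus has the same policies and posteriors as the original, with $\xi_{T+1}=\xi_T$, and (i) applies to it. The prior and posterior means of $r_k$ differ by at most $\frac12\|\xi_k-\xi\|_1$, so the modification changes the value of each policy by at most $\epsilon H/2$. \qed
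\end{proof}

For time-homogeneous MDPs with $\gamma<1$ and $T=\infty$, a \emph{stationary} policy has the same guarantee. There the target is $(1-\gamma)r+\gamma V(s')$. The quantities $\theta_\mu$ and $\sigma_\mu^2$ are Lipschitz in $V$, uniformly in $\mu$, so the backup is a continuous map of $[0,1]^{\CS}$ to itself. By Brouwer's theorem it has a fixed point, which we use as $V_k$ for all $k$. The proof of Lemma~\ref{lem:global} still applies, because $\sum_kW_k<\infty$ and the boundary terms are $\CO(W_k)\to0$.

\subsection{Computational complexity}

For operation counts, we take the reward and next state to be independent given $(\mu,s,a)$, with the reward mean and variance available. Then $\theta_\mu$ and $\sigma^2_\mu$ cost $\CO(|\CS|)$ operations, and weighted medians can be found in linear time. For finite $\CM$, each stage of WBI therefore costs $\CO(|\CM||\CS|^2|\CA|)$, as for MMBI. A memoryless policy can be evaluated exactly at the same cost, so one may run both algorithms and keep the better policy.

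For a general belief, \emph{sampled WBI} draws two fresh batches of $n$ independent MDPs from $\xi$ at each stage. In \eqref{eq:backup}, it takes the medians over the first batch and the average over the second.

\begin{theorem}\label{thm:sample}
Let $\delta\in(0,1)$, $\ell=\ln(6|\CS||\CA|(T+1)/\delta)$ and $n\ge450\ell$. With probability at least $1-\delta$, the policy $\hat\pi$ of sampled WBI satisfies
\[
 V^\pi_\xi-V^{\hat\pi}_\xi\le91\big(D(\pi)+D(\hat\pi)\big)+\frac{17H\ell}n\qquad\text{for every policy }\pi.
\]
\end{theorem}

\begin{proof}
Put $t=\ell/n\le1/450$. Fix $(k,s,a)$ and condition on the samples of later stages, which determine $Z_k$.

For a function $X$ on $\CM$, the half-line $\{m:\xi(X\le m)<7/15\}$ has probability at most $7/15$ under the law of $X$. If it contains the empirical median, it contains at least half of the batch. By Hoeffding's inequality, this has probability at most $e^{-2n/30^2}\le e^{-\ell}$. The other side is symmetric. So both $m^-$ and $m^+$ are near-medians, except with probability $4e^{-\ell}$.

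Given such thresholds, Bernstein's inequality shows that, except with probability $2e^{-\ell}$, the second-batch average differs from $\int Y\dd\xi$ by at most
\[
 \sqrt{2t}\,\sd_\xi(Y)+\tfrac23t(m^+-m^-).
\]
This event does not involve $\xi'$. For every $\xi'\ll\xi$ with $h^2(\xi',\xi)\le1/16$, \eqref{eq:spread} bounds the last expression by
\[
 \tfrac65\iota+(2tv+4\iota+vd)+\tfrac23t(4v+36\iota)\le6\iota+(d+5t)v .
\]
By Lemma~\ref{lem:local} and a union bound, all backups are $(32,3,5t)$-accurate with probability at least $1-\delta$. In Lemma~\ref{lem:global} we then have $\kappa\le1/45+3/8<2/5$, so that $\mathcal E(\pi)\le91D(\pi)+8.5tH$. \qed
\end{proof}

Thus the sampling term is at most $\varepsilon\in(0,H]$ with $n=\CO(H\ell/\varepsilon)$, at a cost of $\CO(H\ell\varepsilon^{-1}|\CS|^2|\CA|)$ per stage. The sampling scheme of~\cite[Theorem~2]{dim} costs $\CO((\varepsilon(1-\gamma))^{-3}|\CS|^2|\CA|)$ per stage to add an error $\varepsilon$ to the loss of MMBI.

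\subsection{Application to Bayesian reinforcement learning}

In online learning, one replans from the current posterior at intervals~\cite{dim}. Our bounds apply to each such plan, with $\xi$ the current posterior. Here it matters that the drift is a discounted expectation. A continuous posterior typically concentrates in the long run, so a uniform bound on $\|\xi_k-\xi\|_1$ cannot be small when $T$ is large.

As an illustration, let $\gamma<1$ and let the rewards be known. Suppose each state-action pair has an independent Dirichlet belief over at most $m$ successors, with parameters summing to at least $N$. This property is preserved by updating. If $p$ is the unknown transition vector of the current pair, the expected information gain of a step is at most
\[
 \E\,\chi^2(p\,\|\,\E p)=\sum_{s'}\frac{\operatorname{Var}p(s')}{\E p(s')}\le\frac{m-1}{N+1}.
\]
The chain rule for mutual information and \eqref{eq:divergences} give $D(\pi)\le\frac{m-1}{N+1}\sum_k(k+1)\gamma^k$. So, for every $T$, WBI loses at most $126(m-1)(N+1)^{-1}(1-\gamma)^{-2}$. The $1/N$ scaling familiar from~\cite{kolter} is thus an instance of a bound that needs neither conjugacy nor independence.

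\section{Lower bounds in example problems}
\label{sec:lower}

The examples below have known rewards and two absorbing states: \textsf{good}, which pays $1$ at each stage, and \textsf{bad}, which pays $0$. Other rewards are $0$ unless specified. We first show that no better analysis of MMBI could yield Corollary~\ref{cor:main}.

\begin{proposition}\label{prop:mmbi}
For every $\epsilon\in(0,1]$ and $\gamma\in[1/2,1)$, there is a belief on two MDPs with the following properties. Under every policy, $\|\xi_k-\xi\|_1\le\epsilon$ almost surely for all $k$. As $T\to\infty$, the losses of MMBI and of the optimal policy of the expected MDP both tend to a limit of at least
\[
 \tfrac1{32}\min\{(1-\gamma)^{-1},\ \epsilon(1-\gamma)^{-2}\}.
\]
\end{proposition}

\begin{proof}
Let $\xi(\mu_2)=p=\epsilon/2$ and $\xi(\mu_1)=1-p$, and put $c=\min\{1,\epsilon/(8(1-\gamma))\}$. From $s_0$, the MDP $\mu_1$ moves to a state $x$ or to \textsf{bad} with equal probability, while $\mu_2$ moves to \textsf{bad}. In $x$, action $a$ pays $1$ and action $b$ pays $1-c$. Under $\mu_1$ both actions stay in $x$. Under $\mu_2$, action $a$ leads to \textsf{bad} and $b$ leads to \textsf{good}.

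After the first step, the posterior mass of $\mu_2$ is $0$ or $2p/(1+p)$, and it never changes again. So $\|\xi_k-\xi\|_1\le2p=\epsilon$.

In state $x$ at stage $k$, both algorithms compute the advantage of $b$ over $a$, discounted from that stage, as $-c+p\sum_{j=1}^{T-k}\gamma^j$. Since $p\gamma/(1-\gamma)\ge2c$, they choose $b$ at all but a bounded number of final stages. However, $x$ is reached only under $\mu_1$, where $a$ is optimal. The loss therefore tends to $\frac{1-p}2\cdot\frac{c\gamma}{1-\gamma}$.

To obtain the stated constant, change the probability of moving from $s_0$ to $x$ under $\mu_1$ to $1/(2(1-p))\le1$. Then $x$ is reached with probability $1/2$ and the posterior mass of $\mu_2$ is $0$ or $2p$, so the drift bound and the decisions in $x$ are unchanged. The limit becomes $c\gamma/(2(1-\gamma))\ge c/(4(1-\gamma))$, as required. \qed
\end{proof}

Next, the rate of Theorem~\ref{thm:main} cannot be improved by any memoryless policy, however it is computed.

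\begin{proposition}\label{prop:memoryless}
Let $\gamma\ge1/2$, $T\ge5$, $p\in(0,1]$ and $\alpha\in(0,1/2]$. There is a belief on three MDPs such that all posteriors satisfy
\[
 \|\xi_k-\xi\|_1\le4p\alpha,\qquad h^2(\xi_k,\xi)\le12p\alpha^2,\qquad|\mathrm{d}\xi_k/\mathrm{d}\xi-1|\le4\alpha,
\]
while every memoryless policy, even a randomised one, loses at least $p\alpha^2H/18$.
\end{proposition}

\begin{proof}
Index the MDPs by $\mu\in\{-1,0,1\}$, with masses $p/2$, $1-p$ and $p/2$. From $s_0$ the process moves to a state $o_1\in\{\pm1\}$ with probability $(1+\alpha\mu o_1)/2$, and from there to a common state $x$. In $x$, action $a\in\{\pm1\}$ leads to \textsf{good} with probability $(1+\alpha\mu a)/2$, and otherwise to \textsf{bad}.

A memoryless policy reaches \textsf{good} with probability $1/2$. Playing $a=o_1$ reaches it with probability $(1+p\alpha^2)/2$. The loss is thus at least $p\alpha^2W_3/2$, and $W_3\ge H/9$ because $W_3\ge\gamma^3(H-W_3)$.

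Let $o_2=a$ if \textsf{good} is reached, and $o_2=-a$ otherwise. Setting $o_i=0$ until it has been observed, every posterior has density
\[
 \frac{\mathrm{d}\xi_k}{\mathrm{d}\xi}(\mu)=\frac{(1+\alpha\mu o_1)(1+\alpha\mu o_2)}{1+p\alpha^2o_1o_2}.
\]
This differs from $1$ by at most $10\alpha/3$ for $\mu=\pm1$, and by at most $2p\alpha/3$ for $\mu=0$. The three bounds follow, using $h^2\le\chi^2$. \qed
\end{proof}

So order $\eta H$ is necessary in Theorem~\ref{thm:main}. Taking $\alpha=1/2$ shows that order $\epsilon H$ is necessary in Corollary~\ref{cor:main}(i), and taking $p=1$ shows that order $\epsilon^2H$ is necessary in (ii). Finally, an efficient algorithm cannot dispense with the term $D(\hat\pi)$ in \eqref{eq:main}.

\begin{proposition}
Let $C$ be any constant. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $T$ and the description of a finite belief can always return a deterministic memoryless policy $\hat\pi$ with $V^\pi_\xi-V^{\hat\pi}_\xi\le C\,D(\pi)$ for all $\pi$.
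\end{proposition}

\begin{proof}
We use a reduction of the kind known for minimum-label paths~\cite{hassin}. Given non-empty sets $E_0,\dots,E_{m-1}\subseteq\{1,\dots,n\}$, it is NP-hard to approximate the smallest set meeting all of them within any constant factor, as this problem is equivalent to set cover~\cite{dinur}.

Let $\mu$ be uniform on $\{1,\dots,n\}$, with $\gamma=1$, $T=2m-1$ and $s_0=0$. In state $k<m$ the agent picks $j\in E_k$. It moves to \textsf{bad} if $j=\mu$, and to $k+1$ otherwise. State $m$ is \textsf{good}. The choices of a deterministic memoryless policy form a set $X$ meeting every $E_k$, and its value is $m(1-|X|/n)$. At any stage, the process is in \textsf{bad} with probability at most $|X|/n$, and otherwise $\|\xi_k-\xi\|_1\le2|X|/n$. Since $h^2\le2$, the drift is at most $8m|X|/n$. Comparing $\hat\pi$ with the policy of a smallest set would therefore give a $(1+8C)$-approximation. \qed
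\end{proof}

\section{Discussion}

Up to a universal constant, the worst-case price of acting without memory is the effective horizon times the expected squared Hellinger distance between posterior and prior. WBI attains this rate at the cost of ordinary backwards induction over the models, whereas averaging the models or their values can be worse by a further factor of the horizon. Whenever the drift can be bounded, Theorem~\ref{thm:main} also brackets the Bayes-optimal value from both sides. This bears on the question of better upper bounds raised in~\cite{dim}.

We have not optimised the constants. Under the $L_1$ hypothesis alone, the bound of Corollary~\ref{cor:main}(iii) is numerically smaller than that of~\cite{dim} once $(1-\gamma)^{-1}>127$. Keeping the better of the two policies retains both guarantees. The best constant remains open, as does the efficient computation of the stationary policy that we obtained by a fixed-point argument.

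\end{document}
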